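\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\title[Gromov--Wasserstein on surfaces, trees and wall spaces]{Sample Complexity for the 2-Gromov--Wasserstein Distance on Surfaces, Trees and Wall Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
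We bound the sampling error of the $2$-Gromov--Wasserstein distance $D_2$ with no assumption on the smoothness or the covering numbers of either space. Suppose that one space is a weighted planar graph of any size, or more generally a weighted graph or a Riemannian metric on a closed surface. Let the other space be arbitrary, and let both have diameter at most one. We prove that
\[
\E\bigl|D_2^2(\widehat\mu_n,\widehat\nu_n)-D_2^2(\mu,\nu)\bigr|\lesssim n^{-2/5},
\]
with a constant that depends on the genus alone. No estimator improves this rate by more than a power of $\log n$. For metrics that have a Crofton representation with at most $r\ge2$ independent walls, the exact worst-case rate of the plug-in estimator is $n^{-2/(2r+1)}$. Between trees it is $n^{-1/2}$, and every graph family that excludes a minor has a polynomial rate. Classical optimal transport has no uniform rate on any of these classes. The proof shows that distance functions, taken modulo additive constants, form a low-dimensional set in $L^1$, and that the dual potentials are semiconcave in the additive constant.
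\end{abstract}
\maketitle

\section{Introduction}

M\'emoli's Gromov--Wasserstein (GW) distance~\cite{memoli} compares metric measure spaces $(\X,d_X,\mu)$ and $(\Y,d_Y,\nu)$ through their internal distances. Its quadratic version is given by
\begin{equation}\label{eq:gw}
D_2^2(\mu,\nu):=\inf_{\gamma\in\Pi(\mu,\nu)}\iint\bigl(d_X(x,x')-d_Y(y,y')\bigr)^2\,d\gamma(x,y)\,d\gamma(x',y'),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings. The definition uses no coordinates, so it applies to meshes with geodesic distances, to networks and to dendrograms. Such objects are often replaced by random samples of their points. One then needs to know how close the plug-in value $D_2^2(\widehat\mu_n,\widehat\nu_n)$ is to $D_2^2(\mu,\nu)$.

For Euclidean data this is well understood. Zhang et al.~\cite{zhang} treated the variant of \eqref{eq:gw} with squared distances. They obtained the rate $n^{-2/(d\vee4)}$, up to a logarithm at $d=4$, where $d$ is the smaller ambient dimension. Kato and Wang~\cite{kato} added unbounded supports and minimax lower bounds, and Paliy~\cite{paliy} treated all even exponents. Leung, Okada and Wong~\cite{low1} proved the same rate for \eqref{eq:gw} itself. Their starting point is the Crofton formula, which expresses a distance as the measure of the walls that separate two points. They note that every $L^1$ metric has such a formula, but their analysis is Euclidean.

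Two results go beyond Euclidean space. The same authors~\cite{low2} treat general exponents when one space lies in a Riemannian manifold and the other has polynomial covering numbers. Rioux et al.~\cite{rioux} obtain the rate $n^{-1/2}$ for finite spaces. In both cases the constant depends on the spaces. In~\cite{low2} it involves charts of the first space and covering numbers of the second. These results do not say how many vertices must be sampled from a large tree or a rough mesh.

For classical optimal transport (OT), this question has no answer independent of the size of the graph. If $\mu=\nu$ is uniform on the leaves of a star with far more than $n$ leaves, then the Wasserstein distance between two samples is nearly the diameter. GW behaves differently here, because the two samples are almost isomorphic. This suggests that covering numbers are not the right measure of complexity for GW.

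\subsection{Main result and proof overview}

We show that topological or combinatorial information about one space is enough, and we determine the resulting exponents.

A \emph{weighted graph} is a finite connected graph with positive edge lengths and its shortest-path metric. A metric space has \emph{genus at most $g$} if each of its finite subsets is isometric to a set of vertices of a weighted graph embedded in a closed connected surface with Euler characteristic at least $2-g$. For $g=0$ we call it \emph{planar}. Closed Riemannian surfaces satisfy this condition, as one sees by joining the given points by minimizing geodesics. \emph{Tree-like} and \emph{$K_h$-minor-free} spaces are defined in the same way. Real trees and ultrametric spaces are tree-like.

A space has \emph{wall rank at most $r$} if on each finite subset $S$ we can write
\begin{equation}\label{eq:walls}
d_X(x,x')=\sum_{H\in\mathcal H}\lambda_H\bigl(\one_H(x)-\one_H(x')\bigr)^2,\qquad\lambda_H>0,
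\end{equation}
where $\mathcal H$ is a family of subsets of $S$, no $r+1$ of which cut $S$ into $2^{r+1}$ nonempty pieces. Tree-like spaces have wall rank at most one, with one wall for each edge. Examples of wall rank at most $r$ are $\ell_1$ products of $r$ trees, $r$-dimensional CAT(0) cube complexes with the $\ell_1$ metric, and $r$-dimensional hyperbolic space of any curvature. See~\cite{cdh} for background on walls.

\begin{theorem}[Main result]\label{thm:main}
Let $\X$ and $\Y$ be complete separable metric spaces of diameter at most $1$. For $\mu\in\cP(\X)$, $\nu\in\cP(\Y)$ and $n\ge2$, set
\[
\mathcal E_n(\mu,\nu):=\E\bigl|D_2^2(\widehat\mu_n,\widehat\nu_n)-D_2^2(\mu,\nu)\bigr|.
\]
\begin{enumerate}
\item[(a)] If $\X$ has genus at most $g$, then $\mathcal E_n\lesssim_g n^{-2/5}$.
\item[(b)] If $\X$ has wall rank at most $r$, where $r\ge2$, then $\mathcal E_n\lesssim_r n^{-2/(2r+1)}$.
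\item[(c)] If $\X$ is tree-like, then $\mathcal E_n\lesssim n^{-1/2}(\log n)^2$. If $\Y$ is also tree-like, then $\mathcal E_n\lesssim n^{-1/2}$.
\item[(d)] If $\X$ is $K_h$-minor-free, where $h\ge4$, then $\mathcal E_n\lesssim_h n^{-2/(2h-3)}$.
\end{enumerate}
The exponents in \textup{(a)} and \textup{(b)} are sharp. For every large $n$ there are a finite planar space $\X$ and a finite space $\Y$, both of diameter at most $1$, such that
\begin{equation}\label{eq:lower-planar}
\inf_{\widehat D}\ \sup_{\mu\in\cP(\X),\,\nu\in\cP(\Y)}\E\bigl|\widehat D-D_2^2(\mu,\nu)\bigr|\gtrsim n^{-2/5}(\log n)^{-15},
\end{equation}
where $\widehat D$ ranges over all estimators that use $n$ samples from each measure. For every $r\ge2$ and every large $n$ there are a finite space $\X=\Y$ of wall rank at most $r$ and diameter at most $1$, and a measure $\mu$ on it, such that
\begin{equation}\label{eq:lower-walls}
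\mathcal E_n(\mu,\mu)\gtrsim_r n^{-2/(2r+1)}.
\end{equation}
\end{theorem}

Thus $O(\eps^{-5/2})$ random points determine $D_2^2$ between a mesh of given genus and any other space to within $\eps$ times the squared diameter. The size, curvature and area of the mesh play no role. The rate $n^{-1/2}$ in (c) is already attained on two-point spaces~\cite[Section~5.2]{low1}. Since $\R^r$ has wall rank $r$, the bound \eqref{eq:lower-walls} also shows that the Euclidean rate of~\cite{low1} is not a consequence of the combinatorics of half-spaces alone.

We now outline the proof. A point $x$ enters \eqref{eq:gw} only through its \emph{profile} $d_X(x,\cdot)$, and the objective is Lipschitz in the $L^1(\mu)$ norm of this function. Distant points can have close profiles, as the leaves of a star do. We show that, modulo additive constants, the profiles can be covered by $O(\eps^{-s})$ balls of radius $\eps$ (Theorem~\ref{thm:profile}). Here $s=r$ for wall rank $r$, and $s=2$ on a surface. For walls this follows by reweighting \eqref{eq:walls} so that the wall measure has bounded mass. On surfaces it follows from Euler's formula applied to Voronoi diagrams.

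The additive constant cannot be ignored, since moving a point along a pendant edge changes it. However, the Kantorovich potentials of the linearized problem are semiconcave in this one direction. It therefore adds only $1/2$ to their entropy exponent (Lemma~\ref{lem:entropy}), and Dudley's bound gives the rate $n^{-1/(s+1/2)}$ for $s\ge2$.

For \eqref{eq:lower-planar} we must show that the remaining two dimensions have no hidden regularity. We place small obstacles at the points of a square lattice and send geodesics through the corridors between them in $O(\log n)$ directions. The profile of a point inside an obstacle can then be perturbed freely without affecting the other points (Lemma~\ref{lem:gadget}). This encodes a hard distribution testing problem.

\subsection{Organization}
Section~\ref{sec:prelim} states the known results that we use. Section~\ref{sec:profiles} bounds the complexity of profiles, and Section~\ref{sec:duality} passes from profiles to dual potentials. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. Appendices~\ref{app:profiles}--\ref{app:lower} contain the deferred proofs.

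\subsection{Notation}
We write $\cP(\X)$ for the Borel probability measures on $\X$, and $[k]=\{1,\dots,k\}$. The empirical measures $\widehat\mu_n$ and $\widehat\nu_n$ use the first $n$ terms of independent i.i.d.\ sequences $X_i\sim\mu$ and $Y_i\sim\nu$. The OT value for a cost $c$ is $T_c$. We set $\TV(\alpha,\beta)=\sup_A|\alpha(A)-\beta(A)|$, and $\cN(\eps,\cF)$ is the covering number in the supremum norm. The constant in $\lesssim$ depends only on the subscripts.

\section{Preliminaries}\label{sec:prelim}

\subsection{Packing and entropy}
The first part of the next lemma is due to Haussler~\cite{haussler}. The second is \cite[Lemma~5.14]{matousek}. It is stated there for counting measure, and extends by approximating the measure with a multiset.

\begin{lemma}\label{lem:packing}
Let $\mathcal S$ be a finite family of events in a probability space, any two of which have symmetric difference of probability at least $\eps\in(0,1]$. If $\mathcal S$ has VC dimension at most $v$, then $|\mathcal S|\lesssim_v\eps^{-v}$. If $v>1$ and $\mathcal S$ has at most $Ak^v$ traces on any $k\ge1$ points, then $|\mathcal S|\lesssim_{A,v}\eps^{-v}$.
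\end{lemma}

The class $\mathcal K$ of concave $6$-Lipschitz functions from $[-1,1]$ to $[-6,6]$ satisfies
\begin{equation}\label{eq:concave}
\log\cN(\eps,\mathcal K)\lesssim\eps^{-1/2}
\end{equation}
by \cite[Corollary~2.7.10]{vdvw}. Let $\cF$ be a class of functions bounded by $2$, let $x_1,\dots,x_n$ be fixed, and let $\sigma_i$ be independent uniform signs. Dudley's bound (see \cite[Theorem~16]{vlb}) states that, for $0<\eps_0\le1/2$,
\begin{equation}\label{eq:dudley}
\E\sup_{f\in\cF}\Bigl|\frac1n\sum_{i=1}^n\sigma_if(x_i)\Bigr|\lesssim\eps_0+\frac1{\sqrt n}\int_{\eps_0}^1\sqrt{1+\log\cN(\eps,\cF)}\,d\eps.
\end{equation}

\subsection{Tolerant testing}
The following bound goes back to Valiant and Valiant~\cite{vv}. See also Niles-Weed and Rigollet~\cite{nwr}, who used it for minimax lower bounds in OT.

\begin{lemma}\label{lem:testing}
There is $c_0>0$ with the following property for all large $N$. Let $u$ be uniform on $N$ points. No randomized test that uses at most $c_0N/\log N$ samples from an unknown law $q$ on these points distinguishes $\TV(q,u)\le1/100$ from $\TV(q,u)\ge1/4$ with both error probabilities at most $1/3$.
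\end{lemma}

\section{Distance profiles modulo constants}\label{sec:profiles}

Let $\X$ have diameter at most $1$. For a finite set $S\subset\X$ and $\alpha\in\cP(S)$, define the pseudometric
\[
\delta_\alpha(x,x'):=\min_{t\in\R}\int\bigl|d_X(x,z)-d_X(x',z)-t\bigr|\,d\alpha(z).
\]
The minimum is attained in $[-1,1]$. We say that $\X$ has \emph{profile dimension at most $s$, with constant $K$}, if for all $S$, $\alpha$ and $\eps\in(0,1]$ the space $(S,\delta_\alpha)$ has an $\eps$-net of at most $K\eps^{-s}$ points. The idea of comparing points through the rows of a kernel, and of bounding the resulting dimension by VC theory, was used for graphons by Lov\'asz and Szegedy~\cite{ls}. We need the quotient by constants to obtain sharp exponents.

\begin{theorem}[Profile dimension]\label{thm:profile}
The profile dimension of $\X$ is at most $r$ if $\X$ has wall rank at most $r$. It is at most $2$ if $\X$ has genus at most $g$. It is at most $h-2$ if $\X$ is $K_h$-minor-free and $h\ge4$. The constants depend only on $r$, $g$ and $h$, respectively.
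\end{theorem}

A maximal $\eps$-separated set is an $\eps$-net, so it suffices to bound separated sets.

\subsection{Wall spaces}
By passing to complements in \eqref{eq:walls}, we may assume that $\alpha(H)\le1/2$ for all $H$. With $t=\sum_H\lambda_H(\one_H(x)-\one_H(x'))$, expanding the squares gives
\[
d_X(x,z)-d_X(x',z)-t=-2\sum_H\lambda_H\bigl(\one_H(x)-\one_H(x')\bigr)\one_H(z).
\]
Give the wall $H$ the weight $2\lambda_H\alpha(H)$, and let $\mathcal H_x=\{H:x\in H\}$. Then $\delta_\alpha(x,x')$ is at most the weight of $\mathcal H_x\triangle\mathcal H_{x'}$. Although $\sum_H\lambda_H$ may be arbitrarily large, the new weights have total mass at most
\[
4\sum_H\lambda_H\alpha(H)(1-\alpha(H))=2\iint d_X\,d\alpha\,d\alpha\le2.
\]
The rank condition says that $\{\mathcal H_x:x\in S\}$ has VC dimension at most $r$. Lemma~\ref{lem:packing} now proves the first claim of Theorem~\ref{thm:profile}.

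\subsection{Surfaces and excluded minors}
Given sites $z_1,\dots,z_k\in\X$ and offsets $w_1,\dots,w_k\in\R$, a \emph{weighted ball} is a set of the form
\[
\{i\in[k]:d_X(x,z_i)+w_i\le t\},\qquad x\in\X,\ t\in\R.
\]

\begin{lemma}\label{lem:balls}
Let $v>1$. If any $k$ sites and offsets have at most $Ak^v$ weighted balls, then $\X$ has profile dimension at most $v-1$, with a constant depending only on $A$ and $v$.
\end{lemma}

\begin{proof}
Equip $S\times[-1,1]$ with the product $P$ of $\alpha$ and the uniform law. For $x\in S$ and $t\in[0,1]$, let $E_{x,t}=\{(z,w):d_X(x,z)+w\le t\}$. The traces of these sets are weighted balls, and
\[
P(E_{x,t}\triangle E_{x',t'})=\frac12\int\bigl|d_X(x,z)-d_X(x',z)-(t-t')\bigr|\,d\alpha(z).
\]
Let $x$ range over $N$ points that are $\eps$-separated for $\delta_\alpha$, and let $t$ range over the multiples of $\eps$ in $[0,1]$. This gives at least $N/\eps$ events that are $\eps/2$-separated. By Lemma~\ref{lem:packing}, $N/\eps\lesssim_{A,v}\eps^{-v}$.
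\end{proof}

The other two claims of Theorem~\ref{thm:profile} follow from Lemma~\ref{lem:balls} and the next count.

\begin{proposition}\label{prop:count}
If $\X$ has genus at most $g$, then $k$ sites have at most $(g+1)k^3+1$ weighted balls. If $\X$ is $K_h$-minor-free and $h\ge4$, they have $O_h(k^{h-1})$ weighted balls.
\end{proposition}

See Appendix~\ref{app:profiles} for the proof. The second statement is a direct consequence of the known VC dimension of balls~\cite{cev,bt}. For planar graphs that argument gives $k^4$, which is too weak here. Our cubic bound uses the connectedness of Voronoi cells, as in planar graph algorithms~\cite{cabello}, and parallels the count for higher-order abstract Voronoi diagrams~\cite{bohler}.

\section{Duality}\label{sec:duality}

Let $S\subset\X$ and $T\subset\Y$ have at most $2n$ points each and diameter at most $1$. Fix $\alpha\in\cP(S)$ and $\beta\in\cP(T)$. Let $\mathcal M$ be the set of positive measures on $S\times T$ of mass $2$ whose marginals are at most $3\alpha$ and $3\beta$. Each $\pi\in\mathcal M$ defines a cost
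\[
c_\pi(x,y):=\int\bigl(d_X(x,x')-d_Y(y,y')\bigr)^2\,d\pi(x',y')\in[0,2].
\]
Consider all pairs $(\varphi,\psi)$ that satisfy, for some $\pi\in\mathcal M$,
\begin{equation}\label{eq:conjugate}
\varphi(x)=\min_{y\in T}\{c_\pi(x,y)-\psi(y)\},\qquad\psi(y)=\min_{x\in S}\{c_\pi(x,y)-\varphi(x)\},\qquad\max_S\varphi=0.
\end{equation}
These conditions imply $0\le\psi\le2$ and $-2\le\varphi\le0$. Let $\cF$ and $\cG$ be the classes of first and second components.

\begin{proposition}[Comparison of marginals]\label{prop:compare}
If $\alpha'\le2\alpha$ and $\beta'\le2\beta$ are probability measures, then
\[
\bigl|D_2^2(\alpha',\beta')-D_2^2(\alpha,\beta)\bigr|\le\sup_{\varphi\in\cF}\Bigl|\int\varphi\,d(\alpha'-\alpha)\Bigr|+\sup_{\psi\in\cG}\Bigl|\int\psi\,d(\beta'-\beta)\Bigr|.
\]
\end{proposition}

This is a variant of \cite[Proposition~2.1]{low2} that keeps a bound on the marginals of $\pi$. That bound makes the potentials Lipschitz in the $L^1(\alpha)$ norm of the profile. Appendix~\ref{app:duality} gives a short direct proof, and also proves the next lemma.

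\subsection{Entropy of the potentials}

\begin{lemma}\label{lem:entropy}
If $\X$ has profile dimension at most $s$ with constant $K$, then for $0<\eps\le1$,
\[
\log\cN(\eps,\cF)\lesssim_{K,s}\eps^{-s-1/2},\qquad\log\cN(\eps,\cG)\lesssim_{K,s}\eps^{-s-1/2}+\eps^{-2}(\log n)^2.
\]
\end{lemma}

The passage from $\cF$ to $\cG$ is the lower complexity adaptation argument of~\cite{hsm}, which was applied to GW in~\cite{zhang,low1,low2}. We cover the costs by Maurey's sampling method~\cite{pisier}. This requires nothing of $\Y$, because $S\times T$ has at most $4n^2$ points.

\subsection{Further remarks}

\begin{remark}[Other exponents]
The upper bounds extend to $D_p^p$ for $p\ge1$, where the square in \eqref{eq:gw} is replaced by $|\cdot|^p$. Apart from constants, only the treatment of the functions $\Phi_k$ in Appendix~\ref{app:duality} changes. For $p\ge2$ they remain semiconcave, and the rates are the same. For $p<2$, replace $|a|^p$ by $(a^2+\eta^2)^{p/2}$ with $\eta=\eps^{1/p}$, as in~\cite{low2}. This changes $\Phi_k$ by at most $2\eps$ and gives it semiconcavity constant $O(\eta^{p-2})$. By \eqref{eq:concave}, the exponent $s+1/2$ becomes $s+1/p$. On surfaces the rate is then $n^{-p/(2p+1)}$.
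\end{remark}

\begin{remark}[Cases left open]
Our lower bounds concern $p=2$. The space $\Y$ in \eqref{eq:lower-planar} is not required to be planar. When both spaces are planar, we know only that the optimal exponent lies between $2/5$ and $1/2$. We do not claim that the exponent in Theorem~\ref{thm:main}(d) is sharp.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Proof of upper bounds}
Let $\X$ have profile dimension at most an integer $s\ge1$, with constant $K$. Write $\omega_s(n)=n^{-2/((2s+1)\vee4)}$ and $V_n=D_2^2(\widehat\mu_n,\widehat\nu_n)$.

\subsubsection*{Step 1: Halving the sample}
Draw independent uniform signs $\sigma_1,\dots,\sigma_n$, and exchange $(X_i,Y_i)$ with $(X_{n+i},Y_{n+i})$ whenever $\sigma_i=-1$. This preserves the law of the sample and the measures $\alpha=\widehat\mu_{2n}$ and $\beta=\widehat\nu_{2n}$. After the exchange, the first $n$ points have empirical measures $\alpha'\le2\alpha$ and $\beta'\le2\beta$, with
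\[
\alpha'-\alpha=\frac1{2n}\sum_{i=1}^n\sigma_i(\delta_{X_i}-\delta_{X_{n+i}})
\]
and likewise for $\beta'-\beta$. Condition on the original sample, and let $S$ and $T$ be the supports of $\alpha$ and $\beta$. The classes $\cF$ and $\cG$ do not depend on the signs. Apply Proposition~\ref{prop:compare}, Lemma~\ref{lem:entropy} and \eqref{eq:dudley} with $\eps_0=\omega_s(n)/2$. This gives
\begin{equation}\label{eq:halving}
\E|V_n-V_{2n}|\lesssim_{K,s}\omega_s(n)+n^{-1/2}(\log n)^2.
\end{equation}
For $s\ge2$ the first term dominates. If $\Y$ satisfies the same hypothesis as $\X$, then by symmetry $\cG$ obeys the entropy bound of $\cF$, and the second term is absent.

\subsubsection*{Step 2: Summing over scales}
Empirical measures converge weakly almost surely. On a bounded space they therefore converge in $W_2$. The triangle inequality gives
\[
|D_2(\widehat\mu_n,\widehat\nu_n)-D_2(\mu,\nu)|\le2W_2(\widehat\mu_n,\mu)+2W_2(\widehat\nu_n,\nu),
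\]
so $V_n\to D_2^2(\mu,\nu)$ almost surely. Hence $\mathcal E_n\le\sum_{j\ge0}\E|V_{2^jn}-V_{2^{j+1}n}|$. This sum is at most a constant times the right side of \eqref{eq:halving}. By Theorem~\ref{thm:profile} we may take $s=2$, $r$, $1$ and $h-2$ in (a), (b), (c) and (d), respectively.

\subsection{Proof of the planar lower bound}
The following construction is carried out in Appendix~\ref{app:gadget}.

\begin{lemma}[Free perturbation of planar profiles]\label{lem:gadget}
For integers $m\ge2$ and $M\ge1$, there are unit vectors $\theta_1,\dots,\theta_m\in(0,\infty)^2$ and numbers $L\ge6M$ and $\lambda\le1$, with $L\asymp m^2M$ and $\lambda\asymp m^{-8}$, that have the following property. For every map $w:[M]^2\to[-1,1]^m$, some weighted planar graph $G$ of diameter at most $3L$ has vertices $a_1,\dots,a_m$ and $o_z$, $z\in[M]^2$, with
\[
d_G(o_z,a_l)=L-\langle z,\theta_l\rangle+\lambda w_l(z).
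\]
\end{lemma}

\subsubsection*{Step 1: The planar graph}
Let $k\ge2$ be the least integer for which $N=k^5$ satisfies $c_0N/\log N\ge2n$. Put $M=k^2$, so that $M\asymp(n\log n)^{2/5}$. Let $m=\lceil C\log M\rceil$ for a large absolute constant $C$, and let $\bar\theta$ be the mean of the $\theta_l$.

The vectors $b(z)=(\langle z,\bar\theta-\theta_l\rangle)_{l\le m}$ span a subspace of $\R^m$ of dimension at most two, orthogonal to the all-ones vector $\one$. Choose unit vectors $w(z)$, $z\in[M]^2$, that are orthogonal to $\one$ and to this subspace and have mutual distances at least $1$. Independent uniform unit vectors in the orthogonal complement have this property with positive probability when $C$ is large.

Take the graph of Lemma~\ref{lem:gadget}. For each of the $N$ indices $i=(z,j)\in I:=[M]^2\times[k]$, attach a leaf $x_i$ to $o_z$ by an edge of length $kj+\langle z,\bar\theta\rangle\le3M$. The graph remains planar and has diameter at most $4L$. The distances from $x_i$ to $a_1,\dots,a_m$ form the vector
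\[
v_i=(L+kj)\one+b(z)+\lambda w(z).
\]
Define $\xi_i=\frac{j}{km}\one+w(z)\in[-2,2]^m$. For $i'=(z',j')$, orthogonality gives
\begin{equation}\label{eq:reduced}
-2\langle v_i,\xi_{i'}\rangle=c(i,i')-j^2-j'^2-2\lambda-\frac{2Lj'}k,\qquad c(i,i'):=(j-j')^2+\lambda\|w(z)-w(z')\|^2.
\end{equation}

\subsubsection*{Step 2: The two spaces}
Let $\X=\{a_l\}_{l\le m}\cup\{x_i\}_{i\in I}$, and let $d_0$ be the graph metric divided by $4L$. On a second set $\Y=\{a'_l\}_{l\le m}\cup\{y_i\}_{i\in I}$, put $e_0(y_i,a'_l)=\frac34+\frac18\xi_i(l)$, and let $e_0=1$ on all other pairs of distinct points. Its nonzero values lie in $[1/2,1]$, so $e_0$ is a metric.

Give $a_l$ and $a'_l$ the level $\ell=l$, and all other points the level $0$. With $\Delta(l,l')=(l+l')\one_{\{l\ne l'\}}$, define
\[
d_X(x,x')=d_0(x,x')+6\Delta(\ell(x),\ell(x')),\qquad d_Y(y,y')=e_0(y,y')+6\Delta(\ell(y),\ell(y')).
\]
The metric $d_X$ is planar, since it arises by moving each $a_l$ to the end of a pendant edge of length $6l$. Both diameters are at most $13m$. For $\alpha,\beta\in\cP(I)$, let
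\[
\mu_\alpha=\frac1{m+1}\Bigl(\sum_l\delta_{a_l}+\sum_i\alpha_i\delta_{x_i}\Bigr),\qquad\nu_\beta=\frac1{m+1}\Bigl(\sum_l\delta_{a'_l}+\sum_i\beta_i\delta_{y_i}\Bigr).
\]
The heavy atoms fix the alignment, a device also used in~\cite{low2}. The precise statement is proved in Appendix~\ref{app:anchor}.

\begin{lemma}\label{lem:anchor}
There are functions $A,B$ on $I$, bounded by $O(m^2)$, such that for all $\alpha,\beta$,
\[
\Bigl|(m+1)^2D_2^2(\mu_\alpha,\nu_\beta)-\Psi(\alpha,\beta)-\frac{T_c(\alpha,\beta)}{16L}\Bigr|\le\sum_i\beta_i^2,
\]
where $\Psi(\alpha,\beta)=\int A\,d\alpha+\int B\,d\beta+\sum_{i,i'}\alpha_i\alpha_{i'}(d_0(x_i,x_{i'})-1)^2$.
\end{lemma}

\subsubsection*{Step 3: Reduction from testing}
Let $q\in\cP(I)$ be unknown, and let $u$ be uniform on $I$. Let $\bar q$ be the law obtained by drawing $(z,j)\sim q$ and then redrawing $z$ uniformly. Note that $\sum_i\bar q_i^2\le M^{-2}$.

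The cost $c$ vanishes on the diagonal, is at least $\lambda$ off it, and is at most $4\lambda$ when $j=j'$. Since $q$ and $\bar q$ have the same $j$-marginal, they have a maximal coupling that preserves $j$. Therefore
\[
\TV(q,\bar q)\le T_c(q,\bar q)/\lambda\le4\,\TV(q,\bar q).
\]
Moreover $\TV(\bar q,u)\le\TV(q,u)$. By the triangle inequality, $Z:=T_c(q,\bar q)/\lambda+\TV(\bar q,u)$ satisfies
\begin{equation}\label{eq:Z}
\TV(q,u)\le Z\le9\,\TV(q,u).
\end{equation}

Suppose that an estimator of $D_2^2$ has worst-case risk $\mathcal R$ on these two spaces. From $2n$ samples of $q$ we can simulate independent samples of size $n$ from $\mu_q$ and $\nu_{\bar q}$, and run the estimator on them. Empirical averages estimate $\Psi(q,\bar q)$ with expected error $O(m^2/\sqrt n)$. They estimate $\TV(\bar q,u)$, which depends only on the $j$-marginal, with expected error at most $\sqrt{k/n}$. By Lemma~\ref{lem:anchor}, we obtain an estimator of $Z$ whose expected error is at most
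\[
\frac{16L}\lambda\Bigl((m+1)^2\mathcal R+O(m^2n^{-1/2})+M^{-2}\Bigr)+\sqrt{k/n}=O(m^{12}M\mathcal R)+o(1).
\]
Suppose this is at most $1/100$. By \eqref{eq:Z} and Markov's inequality, comparing the estimate with $0.17$ then solves the problem in Lemma~\ref{lem:testing} with error probabilities at most $1/8$. That is impossible, so $\mathcal R\gtrsim m^{-12}M^{-1}$. After dividing both metrics by $13m$, the risk is $\gtrsim m^{-14}M^{-1}$. This proves \eqref{eq:lower-planar}.

\subsection{Proof of the lower bound for wall spaces}
Let $k$ be the least integer with $k^{2r+1}\ge4n$, and put $M=k^2\asymp_rn^{2/(2r+1)}$. On $\X=[M]^r\times[k]$, write $x=(a,j)$ and $h(x)=j/k$. For $x\ne x'$, set
\begin{equation}\label{eq:hamming}
d_X(x,x')=\sum_{i=1}^r2^{-i}\one_{\{a_i\ne a'_i\}}+h(x)+h(x').
\end{equation}
This has the form \eqref{eq:walls}. The walls are the sets $\{a_i=b\}$, with weight $2^{-i-1}$, and the singletons $\{x\}$, with weight $h(x)$. Among any $r+1$ walls, two are disjoint or nested. So the wall rank is at most $r$. The diameter is at most $3$, which affects only the constant. Let $\mu=\nu$ be uniform.

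For maps $\tau_1,\dots,\tau_r:[M]\to[M]$, let $\tau(a,j)=(\tau_1(a_1),\dots,\tau_r(a_r),j)$. Since $n\gtrsim_rM^{5/2}$, the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] Every set $\{a_i=b\}$ has mass between $1/(2M)$ and $2/M$ under both empirical measures.
\item[(ii)] Both $\sum_x\widehat\mu_n(x)^2$ and $\sum_x\widehat\nu_n(x)^2$ are at most $M^{-2}$.
\item[(iii)] For every $\tau$, the set $\tau(\operatorname{supp}\widehat\mu_n)$ has $\widehat\nu_n$-mass at most $1/2$.
\end{enumerate}
Indeed, (i) follows from Chernoff's bound and (ii) from Markov's inequality. In (iii), each set has $\nu$-mass at most $1/4$. Conditionally on the first sample, Hoeffding's inequality bounds the probability of failure by $M^{rM}e^{-n/8}$.

Assume (i)--(iii). Let $(x,y)$ and $(x',y')$ be independent draws from an optimal coupling $\gamma$ of the empirical measures. Write $a,a',b,b'$ for the $[M]^r$-components of $x,x',y,y'$, and put
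\[
U=h(x)-h(y),\qquad U'=h(x')-h(y'),\qquad W=\sum_i2^{-i}\bigl(\one_{\{b_i=b'_i\}}-\one_{\{a_i=a'_i\}}\bigr).
\]
Norms below are in $L^2(\gamma\otimes\gamma)$. Formula \eqref{eq:hamming} is wrong only on the diagonal, and there by at most $2$. So (ii) gives $\|U+U'+W\|\le\sqrt{V_n}+4/M$. By (i), the conditional mean of $|W|$ given either draw is at most $4/M$. Also $\|U+U'\|^2\ge2\|U\|^2$. Hence
\[
\|U+U'+W\|^2\ge2\|U\|^2+\|W\|^2-\frac{16\|U\|}M\ge\|U\|^2+\|W\|^2-\frac{64}{M^2},
\]
and so $\|U\|^2+\|W\|^2\le2V_n+96M^{-2}$.

Let $\tau_i(t)$ be a most likely value of $b_i$ given $a_i=t$. If $a_i=a'_i$ and $b_i\ne b'_i$, then $W$ is a nonzero multiple of $2^{-r}$. Using (i), we get
\[
4^r\|W\|^2\ge(\gamma\otimes\gamma)(a_i=a'_i,\ b_i\ne b'_i)\ge\frac1{2M}\gamma\bigl(b_i\ne\tau_i(a_i)\bigr).
\]
Similarly $\gamma(U\ne0)\le M\|U\|^2$. By (iii),
\[
\frac12\le\gamma(y\ne\tau(x))\le2r4^rM\bigl(2V_n+96M^{-2}\bigr).
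\]
Thus $V_n\gtrsim_r1/M$ with probability tending to one. Since $D_2(\mu,\mu)=0$, this proves \eqref{eq:lower-walls}. \qed

\appendix

\section{Proofs for Section \ref{sec:profiles}}\label{app:profiles}

Finitely many centers realize all the weighted balls of given sites. In Proposition~\ref{prop:count} we may therefore take $\X$ to be a weighted graph. Write $f_i=d_X(\cdot,z_i)+w_i$.

\subsection{Proof of Proposition \ref{prop:count} for surfaces}
Let $\Sigma$ be the surface. Suppose that a finite piecewise linear graph $\Gamma\subset\Sigma$ has first Betti number $b_1(\Gamma)$, and that its complement has $F$ components. Euler's formula takes the form
\begin{equation}\label{eq:euler}
F-1\le b_1(\Gamma)\le F-1+g.
\end{equation}
This follows from the exact sequence $0\to H_2(\Sigma)\to H_2(\Sigma,\Gamma)\to H_1(\Gamma)\to H_1(\Sigma)$ over $\mathbb Z/2$, in which $H_2(\Sigma,\Gamma)$ has dimension $F$.

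\emph{Step 1: Extending the distance functions.}
After subdividing its edges, extend the graph to a simplicial triangulation of $\Sigma$. Make the new edges so long that no old distance changes. Perturb the offsets so that $f_1(u),\dots,f_k(u)$ are distinct at every vertex $u$. A small enough perturbation destroys no weighted ball. Let $\beta_u(p)$ be the barycentric coordinate of $p\in\Sigma$ at the vertex $u$, and set
\[
F_i(p)=\max_u\beta_u(p)e^{-f_i(u)}.
\]
These functions are continuous and positive, and $F_i=e^{-f_i}$ at the vertices.

\emph{Step 2: Voronoi diagrams.}
Fix $J\subset[k]$, and color each vertex $u$ by the index $i\in J$ that minimizes $f_i(u)$. Suppose that $u$ has color $i$ and that $u'$ lies on a shortest path from $u$ to $z_i$. For every other $j\in J$,
\[
f_i(u')=f_i(u)-d_X(u,u')<f_j(u)-d_X(u,u')\le f_j(u').
\]
Thus every nonempty color class induces a connected subgraph.

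Let $m_u=\max_{i\in J}e^{-f_i(u)}$, and let $C_u$ be the set of points $p$ at which $u$ maximizes $\beta_u(p)m_u$. These sets cut each triangle along three segments from an interior point to its sides. They therefore form a cell decomposition dual to the triangulation. Moreover, $F_i(p)=\max_{j\in J}F_j(p)$ if and only if $p$ lies in a cell of color $i$.

Let $\Gamma_J$ be the set of points that lie in cells of at least two colors. It is a graph with all degrees equal to $2$ or $3$. Its complement has at most $|J|$ components, because the color classes are connected. By \eqref{eq:euler}, $b_1(\Gamma_J)\le|J|-1+g$. We draw three conclusions.
\begin{itemize}
\item The bisector $\{F_i=F_j\}=\Gamma_{\{i,j\}}$ is a disjoint union of at most $g+1$ simple closed curves.
\item The set $\{F_i=F_j=F_l\}$ consists of the vertices of degree $3$ in $\Gamma_{\{i,j,l\}}$. If there are $t>0$ of them, then $b_1\ge t/2+1$. Hence $t\le2g+2$.
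\item No four of the functions agree at a point, since no point lies in four cells.
\end{itemize}

\emph{Step 3: Counting.}
Fix $i$, and let $\Gamma=\bigcup_{j\ne i}\{F_j=F_i\}$. This is a union of at most $(g+1)(k-1)$ simple closed curves. They meet in at most $(g+1)(k-1)(k-2)$ points, each of which lies on exactly two curves. The Euler characteristic of $\Gamma$ is minus the number of these points, so $b_1(\Gamma)\le(g+1)(k-1)^2$. By \eqref{eq:euler}, $\Sigma\setminus\Gamma$ has at most $(g+1)k^2$ components.

The set $\{j:F_j>F_i\}$ is constant on each component, and no vertex of the triangulation lies on $\Gamma$. So $\{j:f_j(u)<f_i(u)\}$ takes at most $(g+1)k^2$ values as $u$ varies. Every weighted ball other than $[k]$ has this form for some $i$ and $u$. Summing over $i$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:count} for excluded minors}
The balls of an unweighted $K_h$-minor-free graph, with all centers and radii, have VC dimension at most $h-1$~\cite{cev,bt}. We reduce to this case. Add a constant to make the offsets positive. Then perturb the lengths and offsets to rational values, which again destroys no weighted ball. Attach a pendant edge of length $w_i$ to each $z_i$, rescale, and subdivide into unit edges. These operations create no $K_h$ minor when $h\ge4$. Weighted balls become traces of ordinary balls on the $k$ new leaves, so the Sauer--Shelah lemma gives the claim. \qed

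\section{Proofs for Section \ref{sec:duality}}\label{app:duality}

\subsection{Proof of Proposition \ref{prop:compare}}
Let $Q$ be the quadratic form in \eqref{eq:gw}, and let $\gamma\in\Pi(\alpha,\beta)$ be optimal. Choose $\gamma'\in\Pi(\alpha',\beta')$ to minimize $Q(\gamma+\gamma')$, and put $\pi=\gamma+\gamma'\in\mathcal M$. The first-order condition says that $\gamma'$ is an optimal plan for the cost $c_\pi$. By Kantorovich duality on finite sets, some pair as in \eqref{eq:conjugate} satisfies $\int c_\pi\,d\gamma'=\int\varphi\,d\alpha'+\int\psi\,d\beta'$. The kernel of $Q$ is symmetric, and $\varphi(x)+\psi(y)\le c_\pi(x,y)$. Therefore
\[
D_2^2(\alpha',\beta')-D_2^2(\alpha,\beta)\le Q(\gamma')-Q(\gamma)=\int c_\pi\,d(\gamma'-\gamma)\le\int\varphi\,d(\alpha'-\alpha)+\int\psi\,d(\beta'-\beta).
\]
The same argument applies with the two pairs of marginals exchanged. \qed

\subsection{Proof of Lemma \ref{lem:entropy}}
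Fix an $\eps$-net $x_1,\dots,x_N$ of $(S,\delta_\alpha)$ with $N\le K\eps^{-s}$. For each $x\in S$, fix $k(x)\in[N]$ and $t(x)\in[-1,1]$ such that
\[
\int\bigl|d_X(x,z)-d_X(x_{k(x)},z)-t(x)\bigr|\,d\alpha(z)\le\eps.
\]
Let $(\varphi,\psi,\pi)$ satisfy \eqref{eq:conjugate}. For $t\in[-1,1]$, define
\[
\Phi_k(t)=\min_{y\in T}\Bigl\{\int\bigl(d_X(x_k,x')+t-d_Y(y,y')\bigr)^2\,d\pi(x',y')-\psi(y)\Bigr\}.
\]
We have $|a^2-b^2|\le3|a-b|$ for $|a|\le1$ and $|b|\le2$. The first marginal of $\pi$ is at most $3\alpha$, so
\[
|\varphi(x)-\Phi_{k(x)}(t(x))|\le9\eps.
\]
The function $\Phi_k(t)-2t^2$ is a minimum of affine functions with slopes in $[-4,4]$ and intercepts in $[-2,2]$. It therefore belongs to $\mathcal K$. The maps $k(\cdot)$ and $t(\cdot)$ do not depend on $\varphi$. Hence $\cN(10\eps,\cF)\le\cN(\eps,\mathcal K)^N$, and \eqref{eq:concave} gives the first bound.

Next let $\pi\in\mathcal M$. Draw $m=\lceil2\eps^{-2}\log(9n^2)\rceil$ independent points from $\pi/2$, and let $\widetilde\pi$ be twice their empirical measure. By Hoeffding's inequality and a union bound over $S\times T$, we have $\|c_\pi-c_{\widetilde\pi}\|_\infty\le\eps$ with positive probability. There are at most $(4n^2)^m$ possible measures $\widetilde\pi$. Finally, the formula for $\psi$ in \eqref{eq:conjugate} is $1$-Lipschitz in $c_\pi$ and in $\varphi$. Thus
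\[
\log\cN(2\eps,\cG)\le\log\cN(\eps,\cF)+m\log(4n^2),
\]
which gives the second bound. \qed

\section{Proofs for Section \ref{sec:proof}}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:gadget}}\label{app:gadget}
Set
\[
\theta_l=\frac{(1,l)}{\sqrt{1+l^2}},\qquad\eta=\frac1{2m^2},\qquad\rho=\frac{\eta^2}{20},\qquad\lambda=2\rho^2,\qquad R=\frac{10M}\eta,\qquad L=13R.
\]
For $l\ne l'$, the sine of the angle between $\theta_l$ and $\theta_{l'}$ is at least $\eta$. Hence $\|\theta_l-\theta_{l'}\|\ge\eta$, and
\begin{equation}\label{eq:margin}
\rho\bigl(1-\langle\theta_l,\theta_{l'}\rangle\bigr)\ge\rho\eta^2/2=10\rho^2.
\end{equation}
The \emph{obstacles} are the open discs of radius $\rho$ centered at the points $z\in[M]^2$.

\emph{Step 1: Corridors.}
Let $p_{z,l}=z+\rho\theta_l$, and let $\theta_l^\perp$ be a unit normal to $\theta_l$. Draw a segment from $p_{z,l}$ to $z+\frac12\theta_l+2\rho\theta_l^\perp$. Continue in direction $\theta_l$ until the path meets the circle of radius $R$ about the origin, at a point $q_{z,l}$.

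This path avoids every obstacle. The first segment stays within $\frac12+2\rho$ of $z$ and lies in the half-plane $\langle p-z,\theta_l\rangle\ge\rho$. The second stays at distance at least $2\rho$ from $\mathbb Z^2$. Indeed, $\langle\mathbb Z^2,\theta_l^\perp\rangle=(1+l^2)^{-1/2}\mathbb Z$ and $4\rho\le(1+l^2)^{-1/2}$. The length of the path exceeds $\langle q_{z,l}-p_{z,l},\theta_l\rangle$ by
\[
\sqrt{(\tfrac12-\rho)^2+4\rho^2}-(\tfrac12-\rho)\le5\rho^2.
\]
Take the union of the circle and all these paths. Make every endpoint, bend and crossing a vertex, and merge overlapping segments. This gives a connected plane graph. Give each edge its Euclidean arc length.

\emph{Step 2: The vertices $a_l$.}
Since $|\langle q_{z,l},\theta_l^\perp\rangle|\le2M$, the point $q_{z,l}$ is within $3M$ of $R\theta_l$. The points $R\theta_l$ are at least $10M$ apart, so the exit points for different $l$ lie on disjoint arcs. We can therefore place $a_l$ outside the circle and join it to all the $q_{z,l}$ without crossings. Give the edge from $a_l$ to $q_{z,l}$ the length $3R-\langle q_{z,l},\theta_l\rangle\in[2R,3R]$. Call the resulting graph $G_0$. Every vertex is within $3R$ of the circle, so $G_0$ has diameter at most $10R$.

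A passage through any $a_l$ has length at least $4R$. So the graph distance between two vertices in the closed disc is at least their Euclidean distance. It follows that every such vertex $p$ satisfies
\begin{equation}\label{eq:linear}
d_{G_0}(a_l,p)\ge3R-\langle p,\theta_l\rangle.
\end{equation}
Together with Step 1, this gives
\[
d_{G_0}(a_l,p_{z,l})=3R-\langle z,\theta_l\rangle-\rho+e_{z,l},\qquad0\le e_{z,l}\le5\rho^2.
\]

\emph{Step 3: The vertices $o_z$.}
Place $o_z$ at $z$, and join it to each $p_{z,l}$ along a radius of the obstacle. Give this spoke the length $10R+\rho+\lambda w_l(z)-e_{z,l}\in[10R,11R]$. The graph $G$ so obtained is planar and has diameter at most $32R\le3L$. The spokes are too long to shorten any distance in $G_0$.

The shortest route from $o_z$ to $a_l$ that starts with spoke $l$ has length exactly $L-\langle z,\theta_l\rangle+\lambda w_l(z)$. By \eqref{eq:linear} and \eqref{eq:margin}, a route that starts with another spoke has length at least
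\[
L-\langle z,\theta_l\rangle+10\rho^2-\lambda-5\rho^2>L-\langle z,\theta_l\rangle+\lambda.
\]
So the first route is the shorter one. \qed

\subsection{Proof of Lemma \ref{lem:anchor}}\label{app:anchor}
We first show that optimal couplings preserve levels. Let $\gamma\in\Pi(\mu_\alpha,\nu_\beta)$, and let $\tau=\gamma(\ell(x)\ne\ell(y))$. For two draws from $\gamma$, write $d_X-d_Y=6\kappa+\zeta$. Here $\zeta=d_0-e_0\in[-1,1]$, and the integer $\kappa$ is the difference of the two values of $\Delta$. Then
\[
(6\kappa+\zeta)^2\ge\zeta^2+24\kappa^2.
\]
The level is uniform on $\{0,\dots,m\}$ under both marginals. So the mean of $\kappa$ over the second draw is $\frac{m-1}{m+1}(\ell(x)-\ell(y))$. By Jensen's inequality, $\iint\kappa^2\,d\gamma\,d\gamma\ge\tau/9$.

The two marginals of the restriction of $\gamma$ to $\{\ell(x)\ne\ell(y)\}$ give the same mass to each level. We can therefore recouple this part within levels. Doing so makes $\kappa$ vanish and increases $\iint\zeta^2$ by at most $2\tau$. Since $24/9>2$, an optimal coupling has $\tau=0$.

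A coupling that preserves levels matches $a_l$ to $a'_l$, and is determined by some $\pi\in\Pi(\alpha,\beta)$. Its objective, multiplied by $(m+1)^2$, is a sum of three terms. Pairs of points of positive level contribute a constant between $0$ and $m^2$. Pairs with exactly one point of level $0$ contribute
\[
2\int\Bigl\|\frac{v_i}{4L}-\frac34\one-\frac{\xi_{i'}}8\Bigr\|^2d\pi(i,i').
\]
By \eqref{eq:reduced}, this equals $(16L)^{-1}\int c\,d\pi$ plus integrals against $\alpha$ and $\beta$ of fixed functions bounded by $O(m)$. We collect these functions and the constant in $A$ and $B$.

For pairs of points of level $0$, we have $e_0=1$ unless the two points of $\Y$ coincide. Their contribution therefore differs from $\sum_{i,i'}\alpha_i\alpha_{i'}(d_0(x_i,x_{i'})-1)^2$ by at most $\sum_i\beta_i^2$. Minimizing over $\pi$ proves the lemma. \qed

\end{document}
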